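# A Short Proof of the Limit Theorem for the Monotone Single Index Model Under Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone single index model extends the generalized linear model by asking only that the link function be non-decreasing. For responses measured repeatedly at finitely many design points, Balabdaoui, Durot and Jankowski found the limiting distribution of the maximum likelihood estimator of the means. We give a short, self-contained proof of their theorem, for both fixed and random designs and with no added assumptions. A single comparison of deviances shows that the rescaled estimator is almost a nearest point of a fixed cone to the rescaled sample means. The theorem then follows from the central limit theorem. No preliminary result on consistency, rates or isotonic regression is needed.

*AMS (2000) subject classification.* Primary 62G08; Secondary 62E20.

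*Keywords and phrases.* Deviance, Maximum likelihood, Nearest point, Shape-constrained estimation, Single index model.

## 1 Introduction

In a generalized linear model, the mean response is a known monotone function of a linear combination of the predictors. Treating that function as unknown gives the monotone single index model. For continuously distributed predictors, Balabdaoui et al. (2019) established the rate $n^{1/3}$ for least squares estimation in this model.

Repeated measurements at finitely many design points lead to different asymptotics. Balabdaoui et al. (2021, Theorem 1) showed that the maximum likelihood estimator (MLE) of the means then converges at the rate $n^{1/2}$, and they identified its limit, which need not be Gaussian. Their article reaches this theorem after characterizing the profile estimator as an isotonic regression, showing that the MLE exists, and establishing strong consistency of the index (their Propositions 2–4). The proofs are in an online supplement, which we have not been able to consult, so our comparison with their argument rests on the article itself.

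Two other lines of work are close. When the order of the design points is known, the limit is a concatenation of isotonic regressions over the flat regions of the truth; see Jankowski and Wellner (2009) and Anevski and Pastukhov (2017). These arguments use the continuity of projection onto a convex cone, which is lost when the order is estimated. Nonconvex constraints are covered by the general theory that began with Chernoff (1954); see Self and Liang (1987), Geyer (1994), and the review in Drton (2009, Section 2). A complete proof by that route passes through consistency, a root-$n$ bound, a uniform local expansion of the likelihood, convergence of the rescaled parameter sets, and a convergence theorem for maximizers.

Our contribution is to replace this sequence of steps with one comparison. The deviance increases along every ray leaving the vector of sample means, and near that vector it is almost a squared distance. Comparing the MLE with a single competitor therefore gives its existence, its rate and its approximate location at once. The only outside results used are textbook facts about exponential families, integration and weak convergence.

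Section 2 sets up the model, and Section 3 states the results. All proofs are collected in the Supplementary Material, which follows the conclusions in Section 4.

## 2 The Model and the Estimator

**2.1. The Model and the Two Designs** Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct design points. Responses at $x_i$ have mean $\mu_{0i}=f_0(\alpha_0^Tx_i)$, where $f_0$ is increasing and $\alpha_0$ belongs to the unit sphere $\mathcal S^{d-1}$. Throughout, "increasing" is meant in the weak sense. These responses have density

$$
c(y,\phi)\exp\left\{\frac{y\,\ell(\mu_{0i})-B\circ\ell(\mu_{0i})}{\phi}\right\}
$$

with respect to Lebesgue or counting measure. Here $\phi>0$, the mean parameter of the family ranges over an open interval $I$, $\ell'>0$ on $I$, and $B'=\ell^{-1}$.

The cumulant function of an exponential family is smooth in the interior of the natural parameter space, where its first two derivatives give the mean and variance (Brown, 1986, Chapter 2). Thus $\ell'=1/(B''\circ\ell)$ is continuous, and a response at $x_i$ has variance

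$$
\sigma_i^2=\phi/\ell'(\mu_{0i}).
$$

There are $n_i$ responses at $x_i$, with $n=\sum_i n_i$, and all responses are independent given the counts. One of the following is assumed, with $\lambda_i\in(0,1)$ for every $i$.

*Fixed design (A1):* The counts are deterministic and $n_i/n\to\lambda_i$.

*Random design (A2):* The counts are multinomial with $n$ trials and probabilities $\lambda_1,\dots,\lambda_m$.

Write $Y=(Y_1,\dots,Y_m)$ for the vector of group averages. If $n_i=0$ we put $Y_i=\mu_{0i}$, which has no effect on the likelihood.

**2.2. The MLE of the Mean Vector** Up to an additive constant and the factor $1/\phi$, the log-likelihood of a mean vector $u\in I^m$ is

$$
L_n(u)=\sum_{i=1}^m n_i\{Y_i\,\ell(u_i)-B\circ\ell(u_i)\}.
$$

One may also allow finite endpoints of $I$ as fitted values, defining $L_n$ there by limits. The proof covers both conventions.

By interpolation, $u$ has the form $u_i=f(\alpha^Tx_i)$ with $f$ increasing exactly when it belongs to

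$$
\mathcal K_\alpha=\{u\in\mathbb R^m:\ u_i\le u_j\text{ whenever }\alpha^Tx_i\le\alpha^Tx_j\}.
$$

An MLE is therefore a pair $(\widehat\mu_n,\widehat\alpha_n)$ that maximizes $L_n(u)$ subject to $\alpha\in\mathcal S^{d-1}$ and $u\in\mathcal K_\alpha$. Any measurable choice of maximizer is allowed, and the estimator may be defined arbitrarily when there is none.

## 3 Asymptotics of the Estimator

**3.1. A Nearest Point Property** Equip $\mathbb R^m$ with the inner product $\langle g,h\rangle=\sum_i\lambda_ig_ih_i$. Norms, balls, distances and nearest points all refer to this inner product, and the distance to the empty set is $+\infty$. Introduce local coordinates by

$$
u_n(g)=\big(\mu_{0i}+\sigma_ig_i/\sqrt n\big)_{i=1}^m,\qquad Y=u_n(Z_n),\qquad \widehat\mu_n=u_n(\widehat g_n).
$$

Under either design, the central limit theorem gives (see Section S.1)

$$
Z_n\Rightarrow Z,\qquad\text{where the } Z_i\sim N(0,1/\lambda_i)\text{ are independent.}\tag{3.1}
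$$

Following Balabdaoui et al. (2021), let $\mathcal S_0=\{\alpha\in\mathcal S^{d-1}:\mu_0\in\mathcal K_\alpha\}$ be the set of indices compatible with the true means. It contains $\alpha_0$. Define

$$
\mathcal G_\alpha=\{g\in\mathbb R^m:\ g_i\le g_j\text{ whenever }\alpha^Tx_i\le\alpha^Tx_j\text{ and }\mu_{0i}=\mu_{0j}\},
\qquad
\mathcal G=\bigcup_{\alpha\in\mathcal S_0}\mathcal G_\alpha .
$$

Each $\mathcal G_\alpha$ is a closed convex cone determined by a set of pairs $(i,j)$, so only finitely many different cones occur. Hence $\mathcal G$ is closed, and it contains $0$.

**PROPOSITION 1.** *Fix $\rho>1$, and assume (A1) or (A2). With probability tending to one, an MLE exists and every MLE satisfies*

$$
\widehat\alpha_n\in\mathcal S_0,\qquad \widehat g_n\in\mathcal G,\qquad \|\widehat g_n-Z_n\|\le\rho\,\operatorname{dist}(Z_n,\mathcal G).
$$

The proof uses the integral form of the deviance, as in Wedderburn (1974). It confines the minimizer to a ball by arguing along rays, a device familiar for convex criteria (Pollard, 1991). Here neither the criterion nor the constraint set need be convex. The device still works because the rays start at the unconstrained optimum.

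**3.2. The Limit Theorem** Nearest points in $\mathcal G$ need not be unique. For example, take $d=1$, design points $1,2,3$, equal weights and constant $\mu_0$. Then $\mathcal G$ consists of all increasing and all decreasing vectors, and both $(0,\frac12,\frac12)$ and $(\frac12,\frac12,0)$ are nearest to $(0,1,0)$. Such ties are negligible.

**PROPOSITION 2.** *Lebesgue-almost every $z\in\mathbb R^m$ has exactly one nearest point in $\mathcal G$.*

This is a classical property of nonempty closed sets (Erdős, 1945; see also Geyer, 1994, Proposition 4.2). We include a proof, based on the standard monotonicity inequality for nearest points.

Let $\operatorname{part}(\mu_0)$ be the partition of $\{1,\dots,m\}$ into the level sets of $\mu_0$. We can now state the theorem.

**THEOREM 1** (Balabdaoui et al., 2021). *For $\alpha\in\mathcal S_0$, define $\widehat g|_\alpha\in\mathbb R^m$ block by block: its restriction to $J\in\operatorname{part}(\mu_0)$ is the unique minimizer of $\sum_{i\in J}\lambda_i(g_i-Z_i)^2$ subject to $g_i\le g_j$ for all $i,j\in J$ with $\alpha^Tx_i\le\alpha^Tx_j$. Then*

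$$
\alpha\mapsto\sum_{i=1}^m\lambda_i\big((\widehat g|_\alpha)_i-Z_i\big)^2\tag{3.2}
$$

*has a minimizer in $\mathcal S_0$. If $\widehat\alpha$ is any minimizer and (A1) or (A2) holds, then*

$$
\sqrt n(\widehat\mu_n-\mu_0)\Rightarrow\Big(\{\phi/\ell'(\mu_{0i})\}^{1/2}\,(\widehat g|_{\widehat\alpha})_i\Big)_{i=1}^m .
$$

The theorem follows from the two propositions by the usual closed-set argument for maximizers (cf. van der Vaart and Wellner, 1996, proof of Theorem 3.2.2). Here that argument involves only the vector $Z_n$, and it is written out in Section S.4.

## 4 Conclusions

Near the true means, the monotone single index model coincides with a translate of one closed cone. Up to a factor arbitrarily close to one, the rescaled MLE minimizes the distance from the rescaled data to that cone. Treating the cone as a whole removes the need to analyse the estimator for each index, or to determine which index the likelihood selects. The sampling design enters only through (3.1) and the convergence of $n_i/n$, so one argument serves both designs.

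## Supplementary Material

**S.1. Proof of (3.1)** Under either design, $n_i/n\to\lambda_i$ in probability. Let $\chi_{i,k}$ be the characteristic function of the standardized average of $k$ responses at $x_i$, with $\chi_{i,0}=1$. By the central limit theorem, $\chi_{i,k}(t)\to e^{-t^2/2}$ as $k\to\infty$. Conditioning on the counts shows that the vector with entries $(n_i/n)^{1/2}Z_{ni}$ has characteristic function $E\prod_i\chi_{i,n_i}(t_i)$. This tends to $\prod_ie^{-t_i^2/2}$ by bounded convergence, and Slutsky's lemma gives (3.1). ∎

**S.2. Proof of Proposition 1** Let $U_n=\{g:\|g\|<n^{1/4}\}$, and note that $u_n(g)\to\mu_0$ uniformly over $g\in U_n$.

*The constraints.* For large $n$ and all $g\in U_n$, the vector $u=u_n(g)$ lies in $I^m$ and satisfies $u_i<u_j$ whenever $\mu_{0i}<\mu_{0j}$. If instead $\mu_{0i}=\mu_{0j}$, then $\sigma_i=\sigma_j$, so $u_i\le u_j$ is equivalent to $g_i\le g_j$. Hence, for all $g\in U_n$ and $\alpha\in\mathcal S^{d-1}$,

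$$
u_n(g)\in\mathcal K_\alpha\iff\alpha\in\mathcal S_0\text{ and }g\in\mathcal G_\alpha.\tag{S1}
$$

In particular, the feasible points of $U_n$ are exactly those in $\mathcal G$.

*The deviance.* Put

$$
w_{ni}(t)=\frac{n_i}{n}\,\frac{\ell'(\mu_{0i}+\sigma_it/\sqrt n)}{\ell'(\mu_{0i})}.
$$

By (3.1), the continuity of $\ell'$ and the convergence of $n_i/n$, with probability tending to one

$$
(1+\rho)\|Z_n\|<n^{1/4}\quad\text{and}\quad\lambda_i/\rho\le w_{ni}(g_i)\le\rho\lambda_i\ \text{ for all }g\in U_n\text{ and all }i.\tag{S2}
$$

We work on this event, so that $Z_n\in U_n$ and $Y\in I^m$. The derivative of $v\mapsto y\ell(v)-B\circ\ell(v)$ is $(y-v)\ell'(v)$. Maximizing the likelihood is therefore the same as minimizing the deviance

$$
Q_n(g)=\frac2\phi\{L_n(Y)-L_n(u_n(g))\}=\sum_{i=1}^m\int_{Z_{ni}}^{g_i}2(t-Z_{ni})\,w_{ni}(t)\,dt .
$$

If a fitted value is an endpoint of $I$, the corresponding integral is improper and may equal $+\infty$. Since $w_{ni}\ge0$, the function $Q_n$ is increasing along every ray from $Z_n$, throughout its domain. Since $U_n$ is convex, (S2) also gives

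$$
\rho^{-1}\|g-Z_n\|^2\le Q_n(g)\le\rho\,\|g-Z_n\|^2,\qquad g\in U_n.\tag{S3}
$$

*The comparison.* Let $p$ be a nearest point of $\mathcal G$ to $Z_n$, let $r=\|p-Z_n\|$, and let $C$ be the closed ball with centre $Z_n$ and radius $\rho r$. As $0\in\mathcal G$, we have $r\le\|Z_n\|$, and so $p\in C\subset U_n$ by (S2).

Take any $g\notin C$ in the domain of $Q_n$. Because $U_n$ is open, the segment from $Z_n$ to $g$ contains a point $g'\in U_n\setminus C$, which need not be feasible. Monotonicity along rays and (S3) give

$$
Q_n(g)\ \ge\ Q_n(g')\ \ge\ \rho^{-1}\|g'-Z_n\|^2\ >\ \rho r^2\ \ge\ Q_n(p).
$$

Thus every point outside $C$ is strictly worse than the feasible point $p$. By (S1), the feasible points inside $C$ form the compact set $\mathcal G\cap C$, on which $Q_n$ is continuous. An MLE therefore exists, and every MLE has $\widehat g_n\in\mathcal G\cap C$. Finally, (S1) gives $\widehat\alpha_n\in\mathcal S_0$. ∎

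**S.3. Proof of Proposition 2** Nearest points exist because $\mathcal G$ is closed and nonempty. For an index $i$ and rationals $a<b$, let $N$ be the set of $z$ that have nearest points $p,q$ with $p_i\le a$ and $q_i\ge b$. Every $z$ with two nearest points belongs to one of these countably many sets. Each $N$ is closed: if $z_k\to z$, then nearest points to the $z_k$ are bounded, and their cluster points are nearest to $z$.

Suppose that $N$ contains both $z$ and $z'=z+te_i$, where $t>0$ and $e_i$ is the $i$-th coordinate vector. Choose $q$ nearest to $z$ with $q_i\ge b$, and $p$ nearest to $z'$ with $p_i\le a$. Then

$$
0\le\big(\|z-p\|^2-\|z-q\|^2\big)+\big(\|z'-q\|^2-\|z'-p\|^2\big)=2t\lambda_i(p_i-q_i)<0,
$$

a contradiction. So $N$ meets each line parallel to $e_i$ at most once, and it has measure zero by Fubini's theorem. ∎

**S.4. Proof of Theorem 1** Both the squared norm and the constraints defining $\mathcal G_\alpha$ split over the blocks of $\operatorname{part}(\mu_0)$. Hence $\widehat g|_\alpha$ is the nearest point of the closed convex set $\mathcal G_\alpha$ to $Z$. The function (3.2) thus equals $\operatorname{dist}(Z,\mathcal G_\alpha)^2$, which takes finitely many values and so attains its minimum. For any minimizer $\widehat\alpha$, the vector $\widehat g|_{\widehat\alpha}$ is a nearest point of $\mathcal G$ to $Z$. Since $Z$ has a density, Proposition 2 shows that it is almost surely the only one.

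Let $F\subset\mathbb R^m$ be closed, and for $\rho\ge1$ define the closed set

$$
F_\rho=\{z:\operatorname{dist}(z,F\cap\mathcal G)\le\rho\,\operatorname{dist}(z,\mathcal G)\}.
$$

For $\rho>1$, Proposition 1, followed by (3.1) and the portmanteau theorem, gives

$$
\limsup_{n\to\infty}P(\widehat g_n\in F)\le\limsup_{n\to\infty}P(Z_n\in F_\rho)\le P(Z\in F_\rho).
$$

As $\rho\downarrow1$, the sets $F_\rho$ decrease to $F_1$, which consists of the points that have a nearest point of $\mathcal G$ lying in $F$. By almost sure uniqueness, $P(Z\in F_1)=P(\widehat g|_{\widehat\alpha}\in F)$. Since $F$ was an arbitrary closed set, the portmanteau theorem yields $\widehat g_n\Rightarrow\widehat g|_{\widehat\alpha}$. Multiplying the $i$-th coordinate by $\sigma_i$ completes the proof. ∎
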